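# Perturbed equilibrium principles without bump functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smooth perturbed equilibrium principle of Finet and Quarta assumes that the domain X has a smooth bump function. We ask whether the ordered range space Y can take over the role of this bump. We work with their class of bifunctions and with strong equilibrium points. For a normal ordering cone, we prove that the Fréchet smooth principle holds on every separable X if and only if Y contains an isomorphic copy of C[0,1]. In that case small linear perturbations also suffice. A similar criterion is obtained for all closed convex pointed cones. When Y is Asplund and X is separable, the bump is necessary. When Y = C(Ω) with Ω countable and compact, we determine the infinite dimensional separable spaces X on which linear perturbations suffice.

Keywords and phrases: vector equilibrium problems, smooth variational principles, linear perturbations, bump functions.
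Mathematics Subject Classification: 49J53, 46B20, 46B40, 90C29.

## 1 Introduction

Let X and Y be real Banach spaces, with Y ordered by a closed convex pointed cone K. The vector equilibrium problem for a bifunction $f:X\times X\to Y$ reads:

$$\text{(VEP)}\quad \text{Find } \bar x\in X \text{ such that } f(\bar x,y)\notin -K\setminus\{0\} \text{ for all } y\in X.$$

Without compactness it may have no solution. One then looks for a small map $g:X\to Y$ which makes the problem solvable for

$$f_g(x,y):=f(x,y)+g(y)-g(x).$$

Call $f$ *admissible* if it is diagonal null, lower transitive, coordinate free lower semi-continuous and bounded below in its second variable. Call $\bar x$ a *strong equilibrium point* of $f$ if $\operatorname{dist}(f(\bar x,y_n),-K)\to0$ forces $y_n\to\bar x$. Our starting point is the following result [10, Corollary 18 and Remark 15 (2), (3)].

**Theorem (Finet-Quarta).** *Suppose that X has a Lipschitz, Fréchet differentiable bump function, and let $e\in K\setminus\{0\}$. For every admissible $f$ and every $\varepsilon>0$ there is a Fréchet differentiable $g:X\to\mathbb Re$, with $\|g\|_\infty\le\varepsilon$ and $\|g'\|_\infty\le\varepsilon$, such that $f_g$ has a strong equilibrium point.*

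The hypothesis excludes $\ell_1$, $L_1$ and $C[0,1]$, and for $Y=\mathbb R$ these spaces must be excluded [6]. Likewise, Stegall's principle [16], which uses linear perturbations, requires the Radon-Nikodým property. Vector-valued principles have been developed for functions in [2, 3, 9, 11, 12] and, in Ekeland's form, for bifunctions in [1, 5]. In all the versions known to us, the perturbation is built from real functions on X multiplied by elements of K. Its smoothness is therefore limited by the geometry of X. This suggests a question which we have not found in the literature:

*Is the bump function needed in the vector-valued principle, or can the range space replace it?*

We obtain the following answers, for admissible bifunctions and strong equilibrium points.

- Small Fréchet smooth perturbations suffice on every separable X if and only if some bounded operator $J:C[0,1]\to Y$ satisfies $\operatorname{dist}(Ju,-K)\ge\|u\|$ for all $u$. For a normal cone, this means that Y contains a copy of $C[0,1]$. Small *linear* perturbations then suffice too, without the Radon-Nikodým property or any coercivity (Theorem 12).
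- If Y is Asplund and X is separable, small Fréchet smooth perturbations suffice only if X has a smooth bump (Theorem 14). With the first result, this settles the question for all separable X and all spaces $Y=C(\Omega)$ in their pointwise order (Corollary 15).
- Let Ω be countable and compact, and let X be separable and infinite dimensional. Small linear perturbations with values in $C(\Omega)$ suffice if and only if X embeds into $C(L)$ for a countable compact L with $\operatorname{rk}(L)\cdot\omega\le\operatorname{rk}(\Omega)$. Here rk is the Cantor-Bendixson rank (Theorem 16).

The first result appears to be new even for $f(x,y)=h(y)-h(x)$ with $h$ continuous and bounded below. It is similar in spirit to Lindenstrauss' property B [14], a condition on the range which makes norm attaining operators dense for every domain.

Section 2 fixes the terminology. Section 3 gives the necessary conditions, by adapting the rough norm argument of Leach and Whitfield [13]. Section 4 contains the main construction, Proposition 11. As in [10, 11], it adds up a series of perturbations. The difficulty is that a linear perturbation has no sign, so each new term may undo the localization obtained before. We overcome this by minimizing jointly over the point and over the values of the perturbations still to come. The theorems are proved in Section 5.

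## 2 Preliminaries and notation

All Banach spaces are real and non-zero, and $K\ne\{0\}$. We write $w\le w'$ for $w'-w\in K$, and $B_X$ for the closed unit ball of X. Compact spaces are Hausdorff and non-empty. A space $C(\Omega)$ carries the supremum norm and the pointwise order. Put

$$d(w):=\operatorname{dist}(w,-K),\qquad K_1^*:=\{t\in B_{Y^*}: t\ge0\text{ on }K\}.$$

The function $d$ is sublinear and non-decreasing, and $d(w)\le\|w\|$. The linear forms dominated by $d$ are exactly the elements of $K_1^*$, so $d(w)=\max_{t\in K_1^*}t(w)$. In $C(\Omega)$ we have $d(w)=\|w^+\|$.

The cone is *normal* if, for some C, $a\le w\le b$ implies $\|w\|\le C\max\{\|a\|,\|b\|\}$. In that case $\|w\|\le C\max\{d(w),d(-w)\}$.

**Definition 1** ([10]). *Let M be a non-empty closed subset of a Banach space. A bifunction $f:M\times M\to Y$ is **admissible** if:*

1. *$f(x,x)=0$ for all $x$;*
2. *$f(x,z)\le f(x,y)+f(y,z)$ for all $x,y,z$;*
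3. *for each $x$ there is $b\in Y$ with $b\le f(x,y)$ for all $y$;*
4. *if $x_n\to x$ and $\sup_{m>n}d(f(x_n,x_m))\to0$, then $d(f(x_n,x))\to0$.*

Condition 4 is coordinate free lower semi-continuity, written in terms of $d$. A strong equilibrium point $\bar x$ of a diagonal null bifunction solves (VEP), since $f(\bar x,y)\notin-K$ for $y\ne\bar x$. When $\operatorname{int}K\neq\varnothing$, we call $\bar x$ a *weak* equilibrium point if $f(\bar x,y)\notin-\operatorname{int}K$ for all $y$.

**Definition 2.** *The pair $(X,Y)$ satisfies the **linear principle** if, for every admissible $f:X\times X\to Y$ and every $\varepsilon>0$, there is $T\in\mathcal L(X,Y)$ with $\|T\|\le\varepsilon$ such that $f_T$ has a strong equilibrium point. It satisfies the **smooth principle** if the same holds with T replaced by a Fréchet differentiable $g:X\to Y$ such that $\|g\|_\infty\le\varepsilon$ and $\|g'\|_\infty\le\varepsilon$.*

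We use Ekeland's principle [7] and the following classical facts (see [6, 8]).

- A space is Asplund if and only if its separable subspaces have separable duals. A space with separable dual has a Lipschitz, Fréchet differentiable bump.
- If Ω is scattered, then $C(\Omega)$ is Asplund. Otherwise Ω maps continuously onto $[0,1]$, so $C(\Omega)$ contains $C[0,1]$.
- For Ω countable and compact, $\operatorname{rk}(\Omega)$ is the largest ordinal α with $\Omega^{(\alpha)}\ne\varnothing$. If $\alpha\ge1$, then Ω is homeomorphic to $[0,\omega^\alpha n]$ for some integer $n\ge1$ [15]. Every non-empty closed subset of Ω is a retract of Ω.

We also need the Banach-Mazur embedding in a localized form.

**Lemma 3.** *Let E be a separable Banach space, $V\subset[0,1]$ an open set and $\Delta\subset V$ a Cantor set. There is $R\in\mathcal L(E,C[0,1])$ such that, for all $v$, $Rv=0$ outside V and $\|Rv\|=\max_\Delta Rv=\|v\|$.*

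PROOF. Take a continuous map φ from Δ onto $(B_{E^*},w^*)$. Put $\varphi=0$ on $[0,1]\setminus V$ and on $\{0,1\}\setminus\Delta$, and extend φ affinely to the remaining intervals. Set $Rv(s):=\langle\varphi(s),v\rangle$. □

## 3 Separating maps

The following notion is the vector-valued substitute for a bump function.

**Definition 4.** *A map $G:X\to Y$ is **K-separating** if it is Fréchet differentiable, $G(0)=0$, and $\inf_{\|v\|=r_0}d(G(v))>0$ for some $r_0>0$.*

**Lemma 5.** *There is a K-separating map on X in each of the following cases.*

1. *The pair $(X,Y)$ satisfies the linear principle or the smooth principle.*
2. *$\operatorname{int}K\ne\varnothing$, and for every admissible $f$ there is a Fréchet differentiable $g$ such that $f_g$ has a weak equilibrium point.*

PROOF. In both cases we choose $f$, obtain $g$ and an equilibrium point $\bar x$ of $f_g$, and put $G(v):=g(\bar x+v)-g(\bar x)$.

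In case 1, take $f=0$. Since $\bar x$ is a strong equilibrium point, $\inf_{\|v\|=1}d(G(v))>0$.

In case 2, take $f(x,y)=(\varphi(y)-\varphi(x))e$, where $e\in\operatorname{int}K$ and $\varphi(x)=1/(1+\|x\|)$. On a sufficiently large sphere, $\varphi(\bar x)-\varphi(\bar x+v)\ge a:=\varphi(\bar x)/2$. Hence $G(v)\notin ae-\operatorname{int}K$ on this sphere. The set $ae-\operatorname{int}K$ contains $cB_Y-K$ for some $c>0$, so $d(G(v))\ge c$. □

**Lemma 6.** *Suppose that X admits a K-separating map. Let $p:X\to\mathbb R$ be 1-Lipschitz with $p(0)=0$, and let $\theta>0$. There are $v_0\in X$, $S\in\mathcal L(X,Y)$ and $r>0$ such that*

$$p(v_0+z)-p(v_0)\le d(Sz)+\theta\|z\|\qquad(\|z\|\le r).$$

PROOF. After multiplying the separating map G by a constant, we have $d(G(v))>r_0$ for $\|v\|=r_0$. The function $\psi:=d\circ G-p$ is then continuous and bounded below on $r_0B_X$, positive on the boundary, and zero at the origin. Ekeland's principle gives $v_0$ with $\psi(v_0)\le0$ and $\psi(v)\ge\psi(v_0)-\frac\theta2\|v-v_0\|$ on $r_0B_X$. Thus $v_0$ is an interior point and, for small $z$,

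$$p(v_0+z)-p(v_0)\le d\big(G(v_0+z)-G(v_0)\big)+\tfrac\theta2\|z\|.$$

Take $S:=G'(v_0)$ and $r$ small. □

Our main condition on the range space is:

$$\text{(C)}\quad\text{there is }J\in\mathcal L(C[0,1],Y)\text{ such that }d(Ju)\ge\|u\|\text{ for all }u.$$

**Proposition 7.** *If $C[0,1]$ admits a K-separating map, then (C) holds.*

PROOF. Apply Lemma 6 with $p=\|\cdot\|$ and $\theta=1/4$. Choose $\kappa=\pm1$ such that $V:=\{s:\kappa v_0(s)>\|v_0\|-r/4\}$ is non-empty. Let R be given by Lemma 3 for $E=C[0,1]$ and V. If $\|v\|=r$, the function $\kappa Rv=R(\kappa v)$ takes the value $r$ in V. Hence

$$\tfrac34r\le\|v_0+Rv\|-\|v_0\|\le d(SRv)+\tfrac14r.$$

By homogeneity, $J:=2SR$ satisfies (C). □

**Proposition 8.** *If K is normal, then (C) holds if and only if Y has a subspace isomorphic to $C[0,1]$.*

PROOF. An operator as in (C) is an isomorphic embedding. Conversely, by normality, an embedding $J_0$ can be scaled so that $\max\{d(J_0u),d(-J_0u)\}\ge\|u\|$.

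The set of measures $W:=J_0^*(K_1^*)$ is convex and weak\* compact. By separation, the convex hull of $W\cup(-W)$ contains the dual unit ball, and hence every Dirac measure. So each $s\in(0,1)$ has mass at least 1 for some element of $W\cup(-W)$. Replacing $J_0$ by $-J_0$ if necessary, we find, for uncountably many $s$, a measure $\mu_s\in W$ with $\mu_s(\{s\})\ge1$.

Each such $s$ lies in an open interval V with rational endpoints for which $|\mu_s|(V\setminus\{s\})<1/2$. A single interval V serves for an uncountable set P of points. Choose a Cantor set $\Delta\subset\overline P\cap V$, and let R be given by Lemma 3 for $E=C[0,1]$. If $s\in P$ and $Rv(s)\ge0$, then

$$d(J_0Rv)\ge\mu_s(Rv)\ge Rv(s)-\tfrac12\|v\|.$$

Since $\sup_PRv=\|v\|$, the operator $2J_0R$ satisfies (C). □

**Proposition 9.** *If Y is Asplund, and X is separable and admits a K-separating map, then $X^*$ is separable.*

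PROOF. Otherwise $B_{X^*}$ contains an uncountable set A with mutual distances at least $1/2$. The weak\* topology of $B_{X^*}$ has a countable base. After removing countably many points, we may therefore assume that every non-empty relatively weak\* open subset of A is uncountable.

Apply Lemma 6 with $p(x):=\sup_{a\in A}a(x)$ and $\theta=1/10$. The set $A':=\{a\in A:a(v_0)>p(v_0)-r/10\}$ is uncountable. For $a\in A'$ and $\|z\|=r$,

$$a(z)\le p(v_0+z)-p(v_0)+\tfrac r{10}\le\|Sz\|+\tfrac15\|z\|.$$

By homogeneity, $a(z)\le\|Sz\|+\frac15\|z\|$ for all $z$. Let $Y_0$ be the closure of $S(X)$. The Hahn-Banach theorem, applied to the subspace $\{(Sz,z):z\in X\}$ of $Y_0\times X$, gives $y^*\in Y_0^*$ with $\|a-y^*\circ S\|\le1/5$.

As $Y_0^*$ is separable, $A'$ is covered by countably many balls of radius less than $1/4$. Each contains at most one point of A, a contradiction. □

## 4 Construction of linear perturbations

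We first isolate the passage to the limit. Given operators $T_1,T_2,\dots$, we write $f_0:=f$ and $f_k:=f_{T_1+\dots+T_k}$. These bifunctions are diagonal null and lower transitive whenever $f$ is.

**Lemma 10.** *Let M be a closed subset of a Banach space E, and let $f:M\times M\to Y$ be admissible. Suppose that $T_k\in\mathcal L(E,Y)$, $x_k\in M$ and $\rho_k>0$ satisfy, for all $k\ge1$:*

*(i) if $y\in M$ and $d(f_k(x_k,y))\le\rho_k(1+\|y-x_k\|)$, then $\|y-x_k\|\le2^{-k}$;*

*(ii) $d(f_k(x_k,x_{k+1}))\le\rho_k/4$;*

*(iii) $\|T_{k+1}\|+\rho_{k+1}\le\rho_k/4$.*

*Then $T:=\sum_kT_k$ has norm at most $\|T_1\|+\rho_1$, and $f_T$ has a strong equilibrium point.*

PROOF. By (iii), $\sum_{j\ge k}\rho_j\le\frac43\rho_k$ and $\sum_{j>k}\|T_j\|\le\rho_k/3$. By (i) and (ii), $\|x_{k+1}-x_k\|\le2^{-k}$. So $x_k\to\bar x\in M$, and

$$d(f_T(x_k,x_{k+1}))\le\tfrac14\rho_k+\tfrac16\rho_k=\tfrac5{12}\rho_k.$$

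Lower transitivity gives $d(f_T(x_k,x_m))\le\frac59\rho_k$ for $m>k$. Hence $\sup_{m>k}d(f(x_k,x_m))\to0$. Condition 4 of Definition 1 and the continuity of T yield $d(f_T(x_m,\bar x))\to0$. Using transitivity through $x_m$ and letting $m\to\infty$, we get $d(f_T(x_k,\bar x))\le\frac59\rho_k$.

Now suppose that $d(f_T(\bar x,y))\le\rho_k/3$. Then

$$d(f_k(x_k,y))\le\tfrac59\rho_k+\tfrac13\rho_k+\tfrac13\rho_k\|y-x_k\|.$$

By (i), $\|y-x_k\|\le2^{-k}$, and so $\|y-\bar x\|\le3\cdot2^{-k}$. Thus $\bar x$ is a strong equilibrium point. □

For an open subset V of a compact space Λ, let $C_V$ be the space of functions in $C(\Lambda)$ which vanish outside V. Say that Λ is *rich for E* if, for every non-empty open $V\subset\Lambda$, there is a linear map $R:E\to C_V$ with $\|Rv\|=\max Rv=\|v\|$ for all $v$.

By Lemma 3, $[0,1]$ is rich for every separable space. A rich space has no isolated point, because $Rv$ takes both signs when $v\neq0$.

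**Proposition 11 (Existence of linear perturbations).** *Let Λ be rich for a Banach space E, and let $J\in\mathcal L(C(\Lambda),Y)$ satisfy $d(Ju)\ge\max u$ for all $u$. Let $M\subset E$ be non-empty and closed, let $f:M\times M\to Y$ be admissible, and let $\varepsilon>0$. Then there is $T\in\mathcal L(E,Y)$ with $\|T\|\le\varepsilon$ such that $f_T$ has a strong equilibrium point.*

PROOF. **Step 1: localized scalarizations.** The operator J is injective. For $s\in\Lambda$, the linear form $Ju\mapsto u(s)$ is dominated by $d$, so it extends to an element of $K_1^*$. Give $K_1^*$ the weak\* topology. The compact set

$$\{(t,s)\in K_1^*\times\Lambda:\ t(Ju)=u(s)\text{ for all }u\}$$

is therefore mapped onto Λ by the second projection π. By Zorn's lemma and compactness, it has a minimal closed subset Q with $\pi(Q)=\Lambda$. For a non-empty open set $V\subset\Lambda$, put

$$D_V(w):=\sup\{-t(w):(t,s)\in Q,\ s\in V\}.$$

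This is non-increasing in $w$ and non-decreasing in V, and $|D_V(w)|\le\|w\|$. Writing $u(s)=t(w+Ju)-t(w)$, we get

$$\sup_Vu\le d(w+Ju)+D_V(w).\tag{1}$$

Moreover, given V, $w_0\in Y$ and $\delta>0$, there is a non-empty open set $V'\subset V$ such that

$$D_V(w_0+w)\ge D_V(w_0)-\delta+D_{V'}(w)\qquad(w\in Y).\tag{2}$$

Indeed, $O:=\{(t,s)\in Q:s\in V,\ -t(w_0)>D_V(w_0)-\delta\}$ is non-empty and open in Q. By minimality, the open set $V':=\Lambda\setminus\pi(Q\setminus O)$ is non-empty. Every $(t,s)\in Q$ with $s\in V'$ belongs to O. This gives $V'\subset V$ and (2).

**Step 2: the induction hypothesis.** Put $\beta_k:=k/(2k+2)$, $N_0:=0$ and $N_k:=2N_{k-1}+3$. For $k\ge1$, choose successively positive numbers $\eta_k,\rho_k,\delta_k$ such that

$$\eta_1\|J\|+\rho_1\le\varepsilon,\qquad\eta_{k+1}\|J\|+\rho_{k+1}\le\rho_k/4,\tag{3}$$

$$\max\{\delta_k,(N_k+1)\rho_k\}\le2^{-k-2}\eta_k,\qquad\delta_k\Big(1+\frac{\|J\|}{\beta_{k+1}-\beta_k}\Big)\le\frac{\rho_k}4.\tag{4}$$

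We shall construct $x_k\in M$, operators $T_k$ with $\|T_k\|\le\eta_k\|J\|$, and non-empty open sets $V_k$ such that

$$D_{V_k}(f_k(x_k,y))\le\delta_k+N_k\,d(f_k(x_k,y)+Ju)+\beta_k\|u\|\qquad(y\in M,\ u\in C_{V_k}).\tag{5}$$

The variable $u$ stands for the values of later perturbations. For $k=0$, take $V_0=\Lambda$, any $x_0\in M$, and $\delta_0:=\|b\|$, where $b$ is a lower bound of $f(x_0,\cdot)$. Then (5) holds.

**Step 3: the choice of $x_k$.** Assume (5) at rank $k-1$, and write $V:=V_{k-1}$ and $N:=N_{k-1}+1$. On $M\times C_V$, define

$$\Phi(y,u):=N\,d\big(f_{k-1}(x_{k-1},y)+Ju\big)+\beta_k\|u\|-D_V\big(f_{k-1}(x_{k-1},y)\big).$$

Then $\Phi(x_{k-1},0)=0$ and, by (5),

$$\Phi(y,u)\ge-\delta_{k-1}+d\big(f_{k-1}(x_{k-1},y)+Ju\big)+(\beta_k-\beta_{k-1})\|u\|.$$

Choose $(x_k,u_k)$ with $\Phi(x_k,u_k)\le\min\{0,\ \inf\Phi+\delta_k/4\}$, and put $w_0:=f_{k-1}(x_{k-1},x_k)$. The last display gives

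$$d(w_0)\le d(w_0+Ju_k)+\|J\|\|u_k\|\le\delta_{k-1}\Big(1+\frac{\|J\|}{\beta_k-\beta_{k-1}}\Big).\tag{6}$$

Let $V'$ be given by (2) for V, $w_0$ and $\delta_k/4$. Let $y\in M$, $u\in C_{V'}$ and $w:=f_{k-1}(x_k,y)$. Since $f_{k-1}(x_{k-1},y)\le w_0+w$, we have

$$\Phi(y,u_k+u)\le\Phi(x_k,u_k)+N\,d(w+Ju)+\beta_k\|u\|+\delta_k/4-D_{V'}(w).$$

By the choice of $(x_k,u_k)$, it follows that

$$D_{V'}(w)\le\delta_k/2+N\,d(w+Ju)+\beta_k\|u\|\qquad(y\in M,\ u\in C_{V'}).\tag{7}$$

**Step 4: the choice of $T_k$.** Take disjoint non-empty open sets $U,V_k\subset V'$. Let $R:E\to C_U$ be given by richness, and put $T_k:=\eta_kJR$. Fix $y\in M$ and $u\in C_{V_k}$. Keep $w=f_{k-1}(x_k,y)$, and set

$$r:=\eta_k\|y-x_k\|,\qquad a:=d(f_k(x_k,y)+Ju),\qquad D:=D_{V'}(w).$$

The function $\tilde u:=u+\eta_kR(y-x_k)$ belongs to $C_{V'}$, and $d(w+J\tilde u)=a$. Because U and $V_k$ are disjoint, $\|\tilde u\|=\max\{\|u\|,r\}$ and $\sup_{V'}\tilde u\ge r$. So (1) and (7) give

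$$r\le a+D,\qquad D\le\delta_k/2+Na+\beta_k\max\{\|u\|,r\}.$$

If $r>\|u\|$, then $\beta_k\le1/2$ yields $D\le\delta_k/2+Na+(a+D)/2$, that is, $D\le\delta_k+(2N+1)a$. Since $N_k=2N+1$, we obtain, whether or not $r>\|u\|$,

$$D\le\delta_k+N_ka+\beta_k\|u\|.\tag{8}$$

If $(t,s)\in Q$ and $s\in V_k$, then $t(T_kv)=\eta_kRv(s)=0$ for all $v$. Hence $D_{V_k}(f_k(x_k,y))=D_{V_k}(w)\le D$, and (8) proves (5) at rank $k$.

**Step 5: conclusion.** Taking $u=0$ in (8) and using $r\le a+D$, we get

$$\eta_k\|y-x_k\|\le\delta_k+(N_k+1)\,d(f_k(x_k,y))\qquad(y\in M).$$

Put $z:=\|y-x_k\|$. If $d(f_k(x_k,y))\le\rho_k(1+z)$, then (4) gives $z\le2^{-k-2}(2+z)$, whence $z\le2^{-k}$. This is (i) of Lemma 10. Condition (ii) follows from (6) and (4), and (iii) follows from (3). Lemma 10 now provides T, with $\|T\|\le\eta_1\|J\|+\rho_1\le\varepsilon$. □

## 5 Applications

### 5.1 When is a bump function needed?

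**Theorem 12 (Equilibrium principles on all separable spaces).** *The following assertions are equivalent:*

*(a) Y satisfies (C);*

*(b) $(X,Y)$ satisfies the linear principle for every separable X;*

*(c) $(X,Y)$ satisfies the smooth principle for every separable X, with perturbations of class $C^\infty$;*

*(d) $(C[0,1],Y)$ satisfies the smooth principle.*

*If K is normal, they are also equivalent to:*

*(e) Y has a subspace isomorphic to $C[0,1]$.*

*If $\operatorname{int}K\ne\varnothing$, they are also equivalent to:*

*(f) for every admissible $f$ on $C[0,1]$ there is a Fréchet differentiable $g$, of any size, such that $f_g$ has a weak equilibrium point.*

PROOF. (a) ⇒ (b) is Proposition 11 with $\Lambda=[0,1]$ and $M=E=X$.

(a) ⇒ (c). We use a superposition operator in place of a cut-off function, as Belitskii and Rayskin do in [4]. The space $E:=C(B_{X^*},w^*)$ is separable. Define $\Theta:X\to E$ by

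$$\Theta(x)(x^*):=\arctan x^*(x).$$

All derivatives of arctan are bounded, so Taylor's formula shows that Θ is of class $C^\infty$. Also $\|\Theta\|_\infty\le\pi/2$ and $\|\Theta'\|_\infty\le1$.

We claim that Θ is a homeomorphism onto a closed set $M\subset E$. Suppose that $\Theta(x_n)\to u$ in E. If $\|x_n\|\to\infty$ along a subsequence, choose $x_n^*$ with $x_n^*(x_n)=1$ and $\|x_n^*\|=1/\|x_n\|$. Then $x_n^*\to0$ and $u(x_n^*)\to\pi/4$, whereas $u(0)=0$. This is impossible, so $\|x_n\|\le r$ for some $r$. Then

$$\|x_n-x_m\|\le(1+r^2)\|\Theta(x_n)-\Theta(x_m)\|,$$

so $(x_n)$ converges. The claim follows.

The bifunction $f(\Theta^{-1}\cdot,\Theta^{-1}\cdot)$ is therefore admissible on M. Apply Proposition 11 to it with $\varepsilon/2$. If T is the resulting operator, then $g:=T\circ\Theta$ is as required.

The implication (c) ⇒ (d) is immediate, and so is (b) ⇒ (f) when $\operatorname{int}K\neq\varnothing$. Each of (b), (d) and (f) implies (a), by Lemma 5 and Proposition 7. The assertion about (e) is Proposition 8. □

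**Remark 13.**

1. Let $h:X\to Y$ be bounded below and order lower semi-continuous in the sense of [11]. Then $h(y)-h(x)$ is admissible [10, Proposition 3]. So if X is separable and Y is, for instance, $C[0,1]$, $\ell_\infty$ or $L_\infty[0,1]$ with its usual order, then $h+T$ has a strong efficient point for operators T of arbitrarily small norm.

2. *Every* Banach space X satisfies both principles for a suitable Y. Take $E=C(B_{X^*},w^*)$, $\Lambda=(B_{E^*},w^*)^{\mathbb N}$ and $Y=C(\Lambda)$. Given a non-empty open set V, choose $\varphi\in C_V$ depending only on the first $n$ coordinates, with $\varphi\ge0$ and $\max\varphi=1$. The map $Rv(s):=\varphi(s)\langle s_{n+1},v\rangle$ shows that Λ is rich for E. Proposition 11 then applies to the canonical copy of X in E and to $\Theta(X)$.

3. When $\operatorname{int}K=\varnothing$ and X is separable, smooth perturbations solve (VEP) for a trivial reason. This is why we use strong equilibrium points. Fix any $\bar x$, and $u\in K$ with $f(\bar x,\cdot)\ge-u$. By Baire's theorem there is $w\notin\bigcup_n(nu-K)$. Let $(x_n^*)\subset B_{X^*}$ separate points, and put $q(x):=\sum_n2^{-n}\arctan^2x_n^*(x-\bar x)$. For $g:=\varepsilon qw$ and $y\neq\bar x$, the inequality $f_g(\bar x,y)\le0$ would give $\varepsilon q(y)w\le u$, which is excluded.

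For Asplund ranges the situation is the opposite.

**Theorem 14 (Necessity of the bump).** *Let Y be Asplund and X separable. Then $(X,Y)$ satisfies the smooth principle if and only if X has a Lipschitz, Fréchet differentiable bump function, and this holds if and only if $X^*$ is separable.*

PROOF. The smooth principle implies that $X^*$ is separable, by Lemma 5 and Proposition 9. A separable dual provides the bump. The bump gives the smooth principle, by the theorem of Finet and Quarta. □

Theorems 12 and 14, with the facts on $C(\Omega)$ recalled in Section 2, give:

**Corollary 15.** *Let X be separable and Ω compact. Then $(X,C(\Omega))$ satisfies the smooth principle if and only if $X^*$ is separable or Ω is not scattered.*

When Y is not Asplund and fails (C), Theorem 12 shows that the smooth principle fails on $C[0,1]$. For such Y we do not determine all the spaces X on which it holds.

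### 5.2 Linear perturbations and countable compact spaces

For Ω metrizable and uncountable, Theorem 12 gives the linear principle for $(X,C(\Omega))$ whenever X is separable. In the countable case there is an ordinal threshold.

**Theorem 16.** *Let Ω be countable and compact, and let X be separable and infinite dimensional. The following assertions are equivalent:*

*(a) X embeds isomorphically into $C(L)$ for some countable compact L with $\operatorname{rk}(L)\cdot\omega\le\operatorname{rk}(\Omega)$;*

*(b) $(X,C(\Omega))$ satisfies the linear principle;*

*(c) for every admissible $f$ there is $T\in\mathcal L(X,C(\Omega))$ with $\|T\|\le1$ such that $f_T$ has a weak equilibrium point.*

PROOF. We identify real numbers with constant functions. The implication (b) ⇒ (c) is immediate.

**(a) ⇒ (b).** Let $I:X\to C(L)$ be linear with $c\|v\|\le\|Iv\|\le\|v\|$, where $0<c\le1$. Since X is infinite dimensional, $\operatorname{rk}(L)\ge1$. Put $\gamma:=\operatorname{rk}(L)+1$ and $\Omega_j:=\Omega^{(\gamma j)}$ for integers $j\ge0$. These sets are non-empty, because $\gamma j\le\operatorname{rk}(L)\cdot2j\le\operatorname{rk}(\Omega)$.

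If an open set U meets $\Omega_{j+1}$, there is a linear map $R:X\to C_U$ such that

$$\|R\|\le1,\quad\text{and for each }v\text{ there is }s\in U\cap\Omega_j\text{ with }Rv(s)\ge c\|v\|.\tag{9}$$

To see this, take a clopen set $U'\subset U$ which meets $\Omega_{j+1}$. The set $U'\cap\Omega_j$ has rank at least γ, so it contains a copy of $L\times\{-1,1\}$. Define $Rv(l,\kappa):=\kappa Iv(l)$ on this copy. Extend it to $U'$ through a retraction, and by zero elsewhere.

We now construct the data of Lemma 10.

*First step.* Let $\eta:=\varepsilon/2$ and $\rho_1:=c\eta/8$, and fix $x_0\in X$. The numbers

$$m_j:=\inf\{f(x_0,y)(s):y\in X,\ s\in\Omega_j\}$$

are finite, non-positive and non-decreasing. Choose $j$ with $m_{j+1}<m_j+\rho_1$. Then choose $x_1$ such that $U:=\{s:f(x_0,x_1)(s)<m_j+\rho_1\}$ meets $\Omega_{j+1}$. Put $T_1:=\eta R$, with R as in (9).

Lower transitivity gives $f(x_1,y)\ge-\rho_1$ on $U\cap\Omega_j$. Hence $d(f_1(x_1,y))\ge c\eta\|y-x_1\|-\rho_1$, which implies (i) for $k=1$. Also $\|T_1\|+\rho_1\le\varepsilon$.

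*Inductive step.* Assume (i) at rank $k$. Put

$$\eta:=\rho_k/32,\qquad\delta:=2^{-k-2}c\eta,\qquad\theta_j:=(1+2^{-j})\rho_k/8,$$

$$M_j:=\{y:f_k(x_k,y)\le\theta_j\},\qquad m_j:=\inf\{f_k(x_k,y)(s):y\in M_j,\ s\in\Omega_j\}.$$

The sets $M_j$ decrease, contain $x_k$, and lie within $2^{-k}$ of $x_k$. So the $m_j$ are again finite, non-positive and non-decreasing. Choose $j$ with $m_{j+1}<m_j+\delta$. Then choose $x_{k+1}\in M_{j+1}$ such that, with $w_0:=f_k(x_k,x_{k+1})$, the set $U:=\{w_0<m_j+\delta\}$ meets $\Omega_{j+1}$. With R as in (9), put

$$T_{k+1}:=\eta R,\qquad\rho_{k+1}:=\tfrac12\min\{\delta,\theta_j-\theta_{j+1}\}.$$

Conditions (ii) and (iii) hold at rank $k$. To prove (i) at rank $k+1$, suppose that $f_{k+1}(x_{k+1},y)\le\rho_{k+1}(1+z)$, where $z:=\|y-x_{k+1}\|$. Then

$$f_k(x_k,y)\le w_0+\rho_{k+1}(1+z)-\eta R(y-x_{k+1}).\tag{10}$$

The right-hand side is at most $\frac14\rho_k(2+z)\le\rho_k(1+\|y-x_k\|)$. So $\|y-x_k\|\le2^{-k}$, and $z\le1$.

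It follows that the right-hand side of (10) is at most $\theta_{j+1}+2\rho_{k+1}\le\theta_j$ outside U, and at most $2\delta+\eta<\theta_j$ on U. Thus $y\in M_j$. Evaluating (10) at the point given by (9) for $v=y-x_{k+1}$, we get $m_j\le m_j+2\delta-c\eta z$. Hence $z\le2^{-k-1}$. Lemma 10 now gives (b).

**(c) ⇒ (a).** Suppose that (a) fails. If Ω is infinite, write $\operatorname{rk}(\Omega)=\lambda n+\xi$, with $\lambda=\omega^\alpha$, $1\le n<\omega$ and $\xi<\lambda$. If Ω is finite, put $\lambda=1$ and $n=0$. In both cases, $\operatorname{rk}(L)<\lambda$ implies $\operatorname{rk}(L)\cdot\omega\le\operatorname{rk}(\Omega)$. Therefore

$$X\text{ embeds into no }C(L)\text{ with }L\text{ countable, compact and }L^{(\lambda)}=\varnothing.\tag{11}$$

Put $G_j:=\Omega^{(\lambda j)}$, so that $G_j^{(\lambda)}=G_{j+1}$ and $G_{n+1}=\varnothing$.

*A tree.* Fix a countable base of non-empty open subsets of X. Consider the finite sequences $\sigma=((B_1,W_1),\dots,(B_k,W_k))$, with $B_i$ in this base and $W_i\subset\Omega$ clopen. There are countably many of them. So we can choose pairwise distinct points $x_\sigma\in B_k$, with $x_\varnothing=0$. Write $|\sigma|:=k$ and $\nu_\sigma:=\sum_i\mathbf 1_{W_i}$.

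Let $\mathcal T$ be the set of those σ for which:

- $\nu_\sigma\le n-j$ on $G_j$, for $j=0,\dots,n$;
- the points $x_{\sigma|i}$, $0\le i\le|\sigma|$, have mutual distances greater than $1/3$.

Here $\sigma|i$ is the initial segment of length $i$. The points $x_\sigma$ with $\sigma\in\mathcal T$ are called *nodes*.

*The bifunction.* Put $H(x_\sigma):=2^{-|\sigma|}-2\nu_\sigma$ at nodes, and $H(x):=2+\|x\|$ elsewhere. Write $y\preceq x$ in each of the following cases:

- $y=x$;
- $y$ is a node and $x$ is not;
- $x=x_\sigma$ and $y=x_{\sigma'}$ are nodes, and $\sigma'$ extends σ.

This relation is transitive. Let $\chi(x,y):=0$ if $y\preceq x$, and $\chi(x,y):=1$ otherwise. Define

$$f(x,y):=H(y)-H(x)+\chi(x,y).$$

This bifunction is diagonal null and lower transitive. It is bounded below in $y$, since $H\ge-2n$.

To check condition 4 of Definition 1, let $y_i\to y$, and suppose that $f(y_i,y_l)\le\varepsilon_i$ for $l>i$, with $\varepsilon_i\to0$. Fix $s\in\Omega$. The numbers $h_i:=H(y_i)(s)$ are bounded below and satisfy $h_l\le h_i+\varepsilon_i$, so they converge. For large $i$ and all $l>i$ we then have $\chi(y_i,y_l)\le\varepsilon_i+h_i-h_l<1$, that is, $y_l\preceq y_i$.

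A tail of the sequence is thus constant or consists of comparable nodes. Distinct comparable nodes are more than $1/3$ apart, so in both cases $y_i=y$ eventually. Hence $f$ is admissible.

*No weak equilibrium point.* Let $\|T\|\le1$. If $x$ is not a node, then

$$f_T(x,0)=-1-\|x\|-Tx\le-1.$$

Now let $\sigma\in\mathcal T$, $k:=|\sigma|$ and $\tau:=2^{-k-2}$. For $0\le j\le n$, the closed set $F_j:=\{s\in G_j:\nu_\sigma(s)=n-j\}$ misses $G_{j+1}$, so $F_j^{(\lambda)}=\varnothing$. For $0\le i\le k$, put $b_i:=\|x_\sigma-x_{\sigma|i}\|$, and choose $a_i\in B_{X^*}$ with $a_i(x_\sigma-x_{\sigma|i})=b_i$.

Let L be the disjoint sum of the sets $F_j$ and of $k+1$ isolated points. The restrictions of $Tv$ to the $F_j$, together with the numbers $a_i(v)$, define an operator from X to $C(L)$. By (11), it is not an embedding. So there is a unit vector $v$ with $|Tv|<\tau$ on $F:=\bigcup_jF_j$ and $|a_i(v)|<\tau$ for all $i$. In particular,

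$$\|x_\sigma+v-x_{\sigma|i}\|\ge\max\{b_i-\tfrac14,\ 1-b_i\}\ge\tfrac38.$$

Choose a clopen set W which contains $\{Tv\ge\tau\}$ and misses F. Choose a basic open set B whose points lie at distance less than $\min\{\tau,1/24\}$ from $x_\sigma+v$. Let $\sigma'$ be σ followed by $(B,W)$.

Then $\sigma'\in\mathcal T$. The first requirement holds because $W\cap F=\varnothing$, and the second because $\frac38-\frac1{24}=\frac13$. Finally,

$$f_T(x_\sigma,x_{\sigma'})=-2\tau-2\cdot\mathbf 1_W+T(x_{\sigma'}-x_\sigma)\le-\tau-2\cdot\mathbf 1_W+Tv.$$

The right-hand side is negative outside W, where $Tv<\tau$, and on W, where $Tv\le1$. So no point of X is a weak equilibrium point of $f_T$, and (c) fails. □

**Remark 17.** If L is infinite and of finite rank, then $C(L)$ is isomorphic to $c_0$. Hence, for X separable and infinite dimensional, the pair $(X,C[0,\omega^\omega])$ satisfies the linear principle exactly when X embeds into $c_0$. For the ranges $C[0,\omega^n]$ with $n$ finite, the principle fails for every such X. In particular it fails for the pair $(c_0,c)$, so an embedding of X into Y is not sufficient.
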